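# HOW LONG MUST A SUMMARY BE? THE DIMENSION OF TEST-TIME SCALING CURVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Effective sample size and rank agreement are used to judge whether a guided sampler will benefit from more samples. A recent study shows that each can take the same value on a population that benefits and on one that is harmed. We ask whether any short list of statistics escapes such examples. For bounded utilities, we count the real numbers a continuous summary needs in order to fix the gain over a single sample, to within $\varepsilon$, at every budget up to $B$. When $\log\log B\ll\log(1/\varepsilon)\ll\log B$, the count is $(2/\pi^2+o(1))\log B\log(1/\varepsilon)$ for best-of-$N$ selection and for the gradient error of tilt-weighted averaging. In the same regime it is $\Theta(T^2)\log B\log(1/\varepsilon)$ for particle samplers with a fixed number $T$ of multinomial resampling steps. Below our lower bounds, every continuous summary agrees on two populations whose gains have opposite signs. The examples are abstract populations rather than trained diffusion models.

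## 1 INTRODUCTION

Test-time scaling of training-free guidance can spend its budget on averaging $K$ local draws, propagating $P$ particles, or selecting among $N$ outputs. Anonymous (2027), which we call the source paper, finds that none of these reliably helps. Its Propositions 3.4–3.6 show that three familiar diagnostics cannot tell when they will: the law of the draw weights, the effective sample size (ESS), and Kendall's $\tau$.

Each of those counterexamples is built against one diagnostic. They leave open whether a better statistic, or a combination of ten, would succeed. At one fixed budget something must succeed, namely the gain itself. A scaling decision compares many budgets, however, so the question is how many numbers describe the whole curve.

Our contributions are the following.

1. **Averaging and selection.** We extend the counterexamples to every continuous summary below an explicit length, and show that this length is asymptotically sufficient (Theorem 1).
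2. **Regularity in the particle count.** Under multinomial resampling, expected bounded utility extends analytically in $P$ to a sector of angle $c/T^2$, for arbitrary kernels and positive weights. This bounds the required length by a polynomial in $T$ (Theorem 2).
3. **A matching construction.** The factor $T^2$ is necessary at high accuracy (Theorem 3). Sufficiently deep samplers admit no compression, even with ESS arbitrarily close to its maximum (Proposition 4).

## 2 SETUP

### 2.1 POPULATIONS

A population determines a value $V(n)$ at each budget $n$. Its *gain* is $\Delta(n)=V(n)-V(1)$.

**Averaging ($K\times$).** The population is the law of $(w,h)$, where $w>0$ is a draw's weight and $h$ is its gradient minus the exact guidance. We assume $\|h\|\le1$. For i.i.d. draws,
$$V(K)=-\mathbb E\Big\|\sum_{i\le K}w_ih_i\Big/\sum_{i\le K}w_i\Big\|^2 .$$

**Particles ($P\times$).** The population consists of an initial law $M_1$, Markov kernels $M_2,\dots,M_T$, potentials $G_1,\dots,G_T>0$, and a utility $|U|\le1$ on final states (Del Moral, 2004). States may record their paths.

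Generation 1 consists of $P$ i.i.d. draws from $M_1$. Each particle of generation $t+1$ independently picks a parent with probability proportional to $G_t$ and moves by $M_{t+1}$. One particle of generation $T$ is returned with probability proportional to $G_T$. Its expected utility is $V(P)$.

**Selection ($N\times$).** The population is the law of a continuously distributed score $S$ and a utility $|U|\le1$. The value $V(N)$ is the expected utility of the lowest-scoring of $N$ i.i.d. candidates.

### 2.2 SUMMARIES

A *summary of length $d$* maps populations to $\mathbb R^d$. We require it to be continuous when the sampling laws are perturbed in total variation. For particles, this means perturbing the kernels uniformly in the starting state, with potentials and utility function fixed. Without continuity, one real number could encode an entire curve.

The *summary dimension* $d(B,\varepsilon)$ is the least length of a summary for which equal summaries imply
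$$\max_{n\le B}|\Delta(n)-\Delta'(n)|<2\varepsilon .$$
We write $d_T$ for the particle family. Listing the gains shows that $d\le B-1$.

All our lower bounds hold in a stronger form, **with opposite gains**: every shorter summary agrees on two populations with $\Delta(n)\ge\varepsilon$ and $\Delta'(n)\le-\varepsilon$ at some common budget $n\le B$.

Put $L=\log(1/\varepsilon)$. Our asymptotic statements use the regime
$$B\to\infty,\qquad \log\log B=o(L),\qquad L=o(\log B),\tag{R}$$
which contains, for example, $\varepsilon=e^{-\sqrt{\log B}}$. The letters $c,C$ denote positive absolute constants.

## 3 WHAT A SUMMARY MUST CONTAIN

### 3.1 AVERAGING AND SELECTION

**Theorem 1.** *There are $C,\varepsilon_0>0$ such that, for averaging and for selection, all $B\ge2$ and all $\varepsilon\le\varepsilon_0$,*
$$\frac2{\pi^2}(L-C\log L)(\log B-C\log L)\le d(B,\varepsilon)\le\frac2{\pi^2}(L+C\log L)\log(4B).$$
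*The averaging examples share one weight law. The selection examples have joint densities and share both marginals.*

The proof is in Appendix A.2. Best-of-$N$ damps an oscillation of frequency $\omega$ in $\log N$ by roughly $e^{-\pi\omega/2}$. Frequencies up to $2L/\pi$ remain visible, and they carry $2L/\pi^2$ independent values per unit of $\log N$.

The examples also defeat a short summary that is supplemented with the complete weight law or with both marginals. In particular, even at fixed $\varepsilon\le\varepsilon_0$, no fixed number of extra continuous statistics suffices for all $B$.

### 3.2 PARTICLES

Particles interact at every step, and their curve is no longer a linear transform of one function. It is nevertheless regular in $P$.

**Theorem 2.** *For every particle population, $V$ extends holomorphically to $|\arg P|<1/(1024T^2)$, where*
$$|V(P)|\le\big(CT^8\log(2+|P|)\big)^T .$$
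*Consequently, for all $T\ge1$, $B\ge2$ and $\varepsilon\le1/2$,*
$$d_T(B,\varepsilon)\le CT^2\log B\,\big[L+T\log(T+\log B)\big].$$

The proof is in Appendix A.3. It assumes no mixing and no bound or moment condition on the weights. The factor $T^2$ cannot be improved.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for each fixed $T\ge1$ and all sufficiently large $B$ along (R),*
$$c\,T^2L\log B\le d_T(B,\varepsilon)\le C\,T^2L\log B .$$

The construction is in Appendix A.4. When a few rare particles take over the population, the share of any other surviving group is multiplied by a factor proportional to $P$. Repeated takeovers therefore add up frequencies in $\log P$.

The number of rare particles is an integer, so a frequency that advances by $2\pi$ per particle passes through its randomness with little damping. This lets round $\ell$, counted from the end, carry a frequency of order $\kappa\ell^2$ at an amplitude cost of $e^{-O(\kappa)}$. The total frequency is of order $\kappa T^3$, and the total cost is $e^{-O(\kappa T)}$.

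If depth may grow with the budget, compression fails altogether.

**Proposition 4.** *Let $B\ge2$ and $\varepsilon\le1/2$.*

1. *If $T\ge100B^2$, then $d_T(B,\varepsilon)=B-1$.*
2. *For each $\rho>0$ and all sufficiently large $T$, the same holds among populations whose potentials lie in $[1,1+\rho]$. These have $\mathrm{ESS}/P\ge1/(1+\rho)$ at every step of every run.*

The proof is in Appendix A.5. In all our particle examples, the two populations differ only in a terminal utility variable. They have the same law of weights, ESS readings and genealogies at every budget.

## 4 CONCLUSION

The source paper's counterexamples extend to every continuous summary up to a length that we determine, in regime (R), asymptotically for averaging and selection and up to an absolute constant for particles. In that regime, exact gains at a suitable fixed set of budgets attain our upper bounds (Appendix A.1). In the worst case, then, no diagnostic is substantially shorter than a sparse budget sweep.

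## REFERENCES

Anonymous. Beyond more samples: Test-time scaling of training-free guidance in generative models. ICLR submission, 2027.

B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38, 2017.

P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 63, 1989.

S. Fisher and C. Micchelli. The $n$-width of sets of analytic functions. *Duke Math. J.*, 47, 1980.

N. Golowich et al. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

L. Le Cam. An approximation theorem for the Poisson binomial distribution. *Pacific J. Math.*, 10, 1960.

J. McWhirter and E. Pike. On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind. *J. Phys. A*, 11, 1978.

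U. Misra, N. Ananthakrishnan, and M. Jagadeesan. Nonmonotone scaling of best-of-N under reward misalignment. arXiv:2612.37479, 2026.

S. Sarkar and S. Baichoo. Cheap to draw, expensive to trust: Certifying test-time scaling curves. arXiv:2609.40190, 2026.

P. Singh and P. Singh. What fixed-rollout pass@k evaluations can identify. arXiv:2609.09245, 2026.

Y. Zhu, C. Wang, M. Chen, and Y. Lu. Stein guidance without gradients: Discretization uniform diffusion inference time scaling beyond particle SMC. arXiv:2611.28654, 2026.

## A THEORY

### A.1 TWO REDUCTIONS

**Lemma A.1 (Opposite gains).** *Suppose there are populations depending continuously on $a\in[-1,1]^d$, and budgets $n_1,\dots,n_d\le B$, such that $a_j\Delta_a(n_j)\ge\varepsilon$ whenever $|a_j|=1$. Then $d(B,\varepsilon)\ge d$, with opposite gains.*

*Proof.* Restrict a summary of length less than $d$ to the boundary of the cube. By the Borsuk–Ulam theorem, it agrees at some pair $a,-a$. Some coordinate has $|a_j|=1$, and the two gains at $n_j$ are as required. □

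For upper bounds we use Zolotarev's estimate (Beckermann & Townsend, 2017, Section 3). For $R>1$ and $d\ge1$, there are distinct $\lambda_1,\dots,\lambda_d\in[1,R]$ such that
$$\beta(\zeta)=\prod_j\frac{\zeta-\lambda_j}{\zeta+\lambda_j}\quad\text{satisfies}\quad\max_{[1,R]}|\beta|\le2\exp\Big(-\frac{\pi^2d}{2\log 4R}\Big).$$

**Lemma A.2 (Analytic curves have short summaries).** *Let $0<\theta\le\pi/2$ and $\Lambda\ge1$. Suppose each population has a function $F$, holomorphic on $|\arg z|<\theta$, with $|F(z)|\le\Lambda|1+z/B|$ and $F(n-1)=\Delta(n)$ for $2\le n\le B$. Then, for $\varepsilon<1$,*
$$d(B,\varepsilon)\le1+\frac2{\pi^2}\log\big(4B^{\pi/(2\theta)}\big)\log(8\Lambda/\varepsilon).$$

*Proof.* Put $R=B^{\pi/(2\theta)}$ and $f(\zeta)=F(z)/(1+z/B)$, where $z=\zeta^{2\theta/\pi}$. Then $|f|\le\Lambda$ on the right half-plane. For $x>0$ distinct from the $\lambda_j$, the residue theorem gives
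$$\frac1\pi\int_{\mathbb R}\frac{f(iy)}{\beta(iy)}\frac{x\,dy}{x^2+y^2}=\frac{f(x)}{\beta(x)}+\sum_j\frac{f(\lambda_j)}{\beta'(\lambda_j)}\frac{2x}{\lambda_j^2-x^2}.$$
The left side uses the boundary values of $f$ and has modulus at most $\Lambda$. Thus $f(x)$ is within $\Lambda|\beta(x)|$ of a linear combination of the $d$ fixed real functions $x\beta(x)/(x^2-\lambda_j^2)$. This extends to $x=\lambda_j$ by continuity.

Take real parts and multiply by $1+z/B\le2$. Every vector $(\Delta(2),\dots,\Delta(B))$ then lies within sup-distance
$$\delta=4\Lambda\exp\big(-\pi^2d/(2\log4R)\big)$$
of one subspace $\mathcal H$ of dimension at most $d$.

As the summary, take the coordinates of the nearest point of $\mathcal H$ in the $\ell^q$ norm, with $q=1+\log_2B$. This point is unique and continuous in the gains, which are continuous in total variation. Since $\|\cdot\|_\infty\le\|\cdot\|_q\le2\|\cdot\|_\infty$, it is within $2\delta$ of the gain vector. Equal summaries therefore give gains within $4\delta$. The least $d$ with $4\delta<2\varepsilon$ satisfies the stated bound. □

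**Sparse sweeps.** Write a basis of $\mathcal H$ as the columns of a matrix, and choose the rows that maximize the absolute determinant. By Cramer's rule, every other row is a combination of these with coefficients in $[-1,1]$. The gains at these budgets therefore predict all gains linearly, with error at most $(d+1)\delta$. In our applications under (R), the factor $d+1$ is $e^{o(L)}$ and does not affect the asymptotics.

### A.2 AVERAGING AND SELECTION: PROOF OF THEOREM 1

**Upper bounds.** Let $|\arg z|<\theta<\pi/2$.

For selection, $V(N)=N\int_0^1m(v)(1-v)^{N-1}dv$, where $|m|\le1$ is the mean utility at score quantile $v$. At $N=z+1$, this formula is holomorphic and bounded by $|z+1|/(\operatorname{Re}z+1)\le\sec\theta$.

For averaging, put $\varphi(s)=\mathbb Ee^{-sw}$. The identity $x^{-2}=\int_0^\infty se^{-sx}ds$ gives, for $K\ge2$,
$$-V(K)=\int_0^\infty s\big[KA_1\varphi^{K-1}+K(K-1)A_2\varphi^{K-2}\big]ds,$$
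where
$$A_1=\mathbb E[w^2\|h\|^2e^{-sw}]\le\varphi'',\qquad A_2=\|\mathbb E[whe^{-sw}]\|^2\le(\varphi')^2 .$$
For real $K>1$, the integral is at most $\int_0^\infty s(\varphi^K)''ds=1$, since $\varphi^K$ decreases convexly from 1 to 0. At $K=z+1$, each term has modulus at most $\sec^2\theta$ times its value at $\operatorname{Re}K$.

In both cases, apply Lemma A.2 with $\theta=\pi/2-1/L$ and $\Lambda=1+\sec^2\theta=O(L^2)$.

**Lower bound for selection.** Put
$$W=\frac2\pi(L-3\log L),\qquad \phi(u)=\frac{\sin Wu}{Wu}\Big(\frac{\sin u}{u}\Big)^2 .$$
Then $\phi(u)=\int e^{i\omega u}f(\omega)d\omega$, where $f$ is the density of a sum of independent uniforms on $[-W,W]$, $[-1,1]$ and $[-1,1]$. It is supported on $[-W-2,W+2]$, and $f,f',f''$ are bounded by $1/W$. Define the real function
$$\psi(u)=\int e^{i\omega u}\frac{f(\omega)}{\Gamma(1-i\omega)}\,d\omega .$$
We have $|\Gamma(1-i\omega)|^2=\pi\omega/\sinh\pi\omega$, and the first two derivatives of $\log\Gamma(1-i\omega)$ are $O(\log(2+|\omega|))$. Two integrations by parts therefore give
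$$|\psi(u)|\le CWe^{\pi W/2}/(1+u^2).$$

Let $u_1,\dots,u_d$ be the multiples of $\pi/W$ in $[3\log W,\log B]$, and set
$$m_a(u)=2\varepsilon\sum_ja_j\psi(u-u_j).$$
For small $\varepsilon$, we get $|m_a|\le C\varepsilon W^2e^{\pi W/2}\le1/3$.

Take $S\sim\mathrm{Exp}(1)$. Given $S$, let $U$ have density $\frac12(1+3y\,m_a(-\log S))$ at $y\in[-1,1]$. Its conditional mean is $m_a(-\log S)$. The least of $N$ scores has the law of $S/N$, and $\mathbb ES^{-i\omega}=\Gamma(1-i\omega)$. Hence
$$V_a(N)=2\varepsilon\sum_ja_j\phi(\log N-u_j).$$

The function $\phi$ equals 1 at 0 and vanishes at all other multiples of $\pi/W$. So $V_a(1)=0$, which also makes $U$ marginally uniform for every $a$.

Since $|\phi'(u)|\le CW/(1+u^2)$, the sum above has derivative $O(W^2)$ in $\log N$. At $N_j=\lceil e^{u_j}\rceil\le B$ we have $|\log N_j-u_j|\le W^{-3}$. For small $\varepsilon$ it follows that
$$|\Delta_a(N_j)-2\varepsilon a_j|\le\varepsilon/2 .$$
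Lemma A.1 applies, with $d\ge(W/\pi)(\log B-3\log W)-1$.

**Lower bound for averaging.** Take the selection populations built for $2\varepsilon$, and put $w=e^{-RS}$ and $h=\sqrt{(1-U)/2}$. As $R\to\infty$, the lowest-scoring draw takes all the weight. The averaging gain thus tends to half the selection gain, uniformly in $a$ and $K\le B$. Lemma A.1 applies for large $R$. The law of $w$ does not depend on $a$. □

### A.3 PARTICLES: PROOF OF THEOREM 2

The idea is to express the conditional expected utility as a mixture of ratios of complex linear functionals of the particle cloud. We show that one sampling step preserves this form, with only a small loss in the angle of the denominators.

Put
$$\gamma_0=\frac1{16T},\qquad\eta=8\gamma_0^2=\frac{\gamma_0}{2T},\qquad\mathcal S_\gamma=\{v\ne0:|\arg v|\le\pi/2-\gamma\}.$$
An average of points in a rotated copy of $\mathcal S_\gamma$ stays in that copy. Its modulus is at least $\sin\gamma$ times the average modulus.

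Below, $\gamma\in[\gamma_0/2,\gamma_0]$, so $\gamma\ge\eta$. The two arcs
$$z_\pm(u)=\exp(-\eta u/8\pm iu),\qquad0\le u\le\pi,$$
form a closed curve around 0.

**Lemma A.3 (Geometry).** *Fix $0\le\alpha\le\gamma-\eta$ and $0<u\le\pi$, and let $z=z_+(u)$. As $\zeta$ ranges over $e^{i\alpha}\mathcal S_\gamma$, the numbers $z-e^{-\zeta}$ lie in a single rotated copy of $\mathcal S_{\gamma'}$, where $\gamma'=(\gamma+\alpha)/2-\eta/8$. They also satisfy*
$$|z-e^{-\zeta}|\ge c\eta\,(u+1-e^{-\operatorname{Re}\zeta}).\tag1$$

Note that $\gamma'\ge\eta/4$ always, and that $\gamma'\ge\gamma-\eta$ when $\alpha=\gamma-\eta$. Conjugation gives the same statement for $z_-$ and $-\alpha$.

*Proof.* Write $z-e^{-\zeta}=z(1-e^{-p-iq})$, where
$$p=\operatorname{Re}\zeta-\eta u/8,\qquad q=\operatorname{Im}\zeta+u .$$
We have $|z|\ge1/2$ and $\operatorname{Re}\zeta\ge\eta|\operatorname{Im}\zeta|$.

For the first claim, it suffices that $1-e^{-p-iq}$ have positive inner product with $e^{i\vartheta}$ for all $\vartheta\in[\eta/4,\gamma+\alpha]$, an interval of length $2\gamma'$. This means
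$$\cos(q+\vartheta)<e^p\cos\vartheta .$$
Here $\vartheta\le2\gamma_0\le1/8$. The inequality is clear when its left side is nonpositive, which leaves two cases.

- Suppose $|q+\vartheta|<\pi/2$. Concavity gives $\log\cos(q+\vartheta)-\log\cos\vartheta\le-q\tan\vartheta$. Moreover,
$$p+q\tan\vartheta=\frac{\operatorname{Re}(e^{-i\vartheta}\zeta)}{\cos\vartheta}+u(\tan\vartheta-\eta/8)>0 .$$
- Suppose $|q+\vartheta|>3\pi/2$. Then $|\operatorname{Im}\zeta|>1$, so
$$p\ge\eta(1-\pi/8)>4\gamma_0^2\ge\vartheta^2\ge-\log\cos\vartheta .$$

For (1), first suppose $\operatorname{Re}\zeta\ge\eta u/4$. Then $p\ge\frac12\operatorname{Re}\zeta\ge\eta u/8$, and $|1-e^{-p-iq}|\ge1-e^{-p}$ gives the bound.

Otherwise $|\operatorname{Im}\zeta|\le u/4$, so $q\in[3u/4,5u/4]$. The distance from 1 to the ray of angle $-q$ is then at least $u/\pi$, while $1-e^{-\operatorname{Re}\zeta}\le u$. This proves (1). □

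Write $\mu(f)=\int f\,d\mu$.

**Lemma A.4 (One sampling step).** *Let $\mu$ be a probability measure, and let $X_Q$ be the counting measure of $Q$ i.i.d. draws from it. Let $v$ take values in $\mathcal S_\gamma$, and let $a$ be a complex function with $a/v$ bounded. With $s=re^{\pm i(\gamma-\eta)}$, every integer $P\ge1$ satisfies*
$$\mathbb E\frac{X_P(a)}{X_P(v)}=\sum_\pm\int_0^\pi\!\!\int_0^\infty k_\pm(u,P)\,\frac{\mu(ae^{-sv})}{\mu(z_\pm(u)-e^{-sv})}\,dr\,du.\tag2$$
*The coefficients $k_\pm$ do not depend on $\mu,a,v$. They are entire in $P$, and $|k_\pm(u,P)|\le|P|e^{-\eta u|P|/16}$ when $|\arg P|\le\eta/32$. Moreover,*
$$\int_0^\infty\frac{\mu(|ae^{-sv}|)}{|\mu(z_\pm(u)-e^{-sv})|}\,dr\le\frac C{\eta^3}\sum_{Q\ge1}\frac1{Q(1+u)^Q}\,\mathbb E\frac{X_Q(|a|)}{X_Q(|v|)}.\tag3$$

*Proof.* We first prove (3) for $s=re^{\pm i\alpha}$ with any $\alpha\in[0,\gamma-\eta]$. Put $\sigma=\sin\eta$ and $\chi(r)=\mu(e^{-\sigma r|v|})$.

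Since $\operatorname{Re}(sv)\ge\sigma r|v|$, the numerator is at most $\mu(|a|e^{-\sigma r|v|})$. By both parts of Lemma A.3, the denominator is at least $c\eta^2(1+u-\chi)$. Now (3) follows from the identities
$$\frac1{1+u-\chi}=\sum_{Q\ge1}\frac{\chi^{Q-1}}{(1+u)^Q},\qquad\int_0^\infty Q\,\mu(|a|e^{-\sigma r|v|})\chi^{Q-1}dr=\frac1\sigma\,\mathbb E\frac{X_Q(|a|)}{X_Q(|v|)}.$$
The weights in (3) sum to $\log(1+1/u)$, which is integrable on $(0,\pi]$.

Next put $y(s)=\mu(e^{-sv})$. Writing $1/X_P(v)$ as a Laplace integral gives
$$\mathbb E\frac{X_P(a)}{X_P(v)}=\int_0^\infty\mu(ae^{-sv})\,P\,y(s)^{P-1}ds .$$
For real $s>0$, the point $y(s)$ avoids our closed curve, by Lemma A.3 and $|y(s)|<1$. It is continuous in $s$ and tends to 0, so it lies inside the curve. Cauchy's formula gives
$$Py^{P-1}=\frac1{2\pi i}\oint\frac{Pz^{P-1}}{z-y}\,dz .$$

Split this integral into its two arcs. The resulting integrand in $s$ for the upper arc, $I_+(s)$, is holomorphic on $0\le\arg s\le\gamma-\eta$, because $y(s)$ avoids that arc there.

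By (3), $\int_0^\infty|I_+(re^{i\alpha})|dr$ is bounded uniformly in $\alpha$. By Fubini's theorem, the integrals of $I_+$ over circular arcs of radius $r$ therefore tend to zero along some sequences $r\to0$ and $r\to\infty$. We may thus rotate the $s$-integral to angle $\gamma-\eta$. Likewise, we rotate the lower term to angle $-(\gamma-\eta)$.

This proves (2), with
$$k_\pm(u,P)=\pm\frac{(-\eta/8\pm i)\,e^{\pm i(\gamma-\eta)}}{2\pi i}\,P\,e^{Pu(-\eta/8\pm i)}.$$
The bound on $k_\pm$ follows from $\eta\operatorname{Re}P/8-|\operatorname{Im}P|\ge\eta|P|/16$. □

**Induction over generations.** Let $Y_t$ be the counting measure of generation $t$. Add a generation 0 on a one-point space, with $G_0=1$. We claim that, for $t=T,\dots,0$,
$$\mathbb E[U_{\rm out}\mid Y_t]=\int k(\omega,P)\frac{Y_t(a_\omega)}{Y_t(v_\omega)}\,\nu(d\omega).\tag4$$
Here $k$ is entire in $P$, while $\nu,a_\omega,v_\omega$ do not depend on $P$. Each $v_\omega$ takes values in $\mathcal S_{\gamma_0-(T-t)\eta}$, and each $a_\omega/v_\omega$ is bounded. In addition, for every nonzero finite counting measure $Y$ and all $|\arg P|\le\eta/32$,
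$$\int|k(\omega,P)|\frac{Y(|a_\omega|)}{Y(|v_\omega|)}\,\nu(d\omega)\le\big(C\eta^{-4}\log(2+|P|)\big)^{T-t}.\tag5$$

At $t=T$, take the single ratio with $a=G_TU$ and $v=G_T$.

Suppose the claim holds at $t+1$. Given $Y_t=Y$, the next generation is i.i.d. from $\mu(f)=Y(G_tM_{t+1}f)/Y(G_t)$. By (5), we may take the expectation inside (4) and apply (2). The normalizer $Y(G_t)$ cancels from each ratio in (2), which becomes $Y(a')/Y(v')$ with
$$a'=\varrho\,G_tM_{t+1}(a_\omega e^{-sv_\omega}),\qquad v'=\varrho\,G_tM_{t+1}(z_\pm(u)-e^{-sv_\omega}).$$
Here $\varrho$ is the unit complex number, supplied by Lemma A.3, that places $v'$ in $\mathcal S_{\gamma_0-(T-t)\eta}$. For fixed $r,u>0$, the function $a_\omega e^{-sv_\omega}$ is bounded and $|v'|\ge c\eta^2uG_t$. So $a'/v'$ is bounded.

The new mixture has index $(\omega,\pm,u,r)$ and coefficient $k\,k_\pm$. The ratio $Y(|a'|)/Y(|v'|)$ is at most the integrand of (3). Apply (3), and then apply the old bound (5) to each $X_Q$. The bound is multiplied by at most
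$$C\eta^{-3}\int_0^\pi|P|e^{-\eta u|P|/16}\log(1+1/u)\,du\le C\eta^{-4}\log(2+|P|).$$
This completes the induction.

At $t=0$, formula (4) represents $V(P)$, and (5) bounds its absolute integral. Fubini's and Morera's theorems give holomorphy. Since $\eta=1/(32T^2)$, the sector and growth bound are as stated.

Finally, $\log x\le Tx^{1/T}$ gives
$$\log^T(3+|z|)\le\big(T+\log(3+B)\big)^T(1+|z|/B).$$
So Lemma A.2 applies to $F(z)=V(z+1)-V(1)$, with $\theta=1/(1024T^2)$ and $\log\Lambda\le CT\log(T+\log B)$. □

### A.4 PARTICLES: PROOF OF THEOREM 3

The upper bound follows from Theorem 2. For $T=1$, the lower bound follows from the selection examples, with potential $e^{-RS}$ and $R$ large.

Now put $J=T-1\ge1$. In this subsection, $O(\cdot)$ constants may depend on $T$.

#### A.4.1 AN IDEAL CHAIN

Fix $x_1,\dots,x_J>0$ and $y\in(0,\infty)^J$, and start with $A_1=y_1$. In round $t$, draw independent variables
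$$N_t\sim\mathrm{Poisson}(A_t),\qquad Z_t\sim\mathrm{Poisson}(x_tA_t).$$
The chain fails if $N_t=0$ or $Z_t>0$. Otherwise, if $t<J$, it continues with $A_{t+1}=y_{t+1}A_t/N_t$. Let $\Psi(y)$ be the probability of surviving all $J$ rounds.

For fixed $(N_t)$, the change of variables from $(\log y_t)$ to $(\log A_t)$ has determinant 1. Hence, with $s_{J+1}=0$,
$$\int\Psi(y)\prod_ty_t^{s_t}\frac{dy_t}{y_t}=\prod_{t=1}^J\sum_{N\ge1}\frac{N^{s_{t+1}}\,\Gamma(N+s_t-s_{t+1})}{N!\,(1+x_t)^{N+s_t-s_{t+1}}}.\tag6$$
This converges absolutely whenever all $|\operatorname{Re}(s_t-s_{t+1})|<1$.

**Lemma A.5 (High frequencies survive).** *Put $s_t=i\kappa(J+1-t)^2$. There are constants $x_1,\dots,x_{J-1}>0$ such that, with $x_J=1/(e^{\pi/\kappa}-1)$, the value $D(\kappa)$ of (6) satisfies $|D(\kappa)|\ge e^{-57J\kappa}$ for all large $\kappa$.*

*Proof.* The last factor of (6) is
$$\int_0^\infty A^{i\kappa-1}\big(e^{-x_JA}-e^{-(1+x_J)A}\big)dA=\Gamma(i\kappa)\big(x_J^{-i\kappa}-(1+x_J)^{-i\kappa}\big).$$
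Its modulus is $2|\Gamma(i\kappa)|$, which is at least $e^{-2\kappa}$ for large $\kappa$.

For any other factor, put $\ell=J-t\ge1$, $\lambda=\ell^2$, $\delta=2\ell+1$ and $N=\kappa\nu$. By Stirling's formula, the $N$th term is a unit complex number independent of $N$ times
$$N^{-1}(1+i\delta/\nu)^{-1/2}\,e^{\kappa g(\nu)}\,(1+O(1/N)),$$
where
$$g(\nu)=i\lambda\log\nu+(\nu+i\delta)\log(\nu+i\delta)-\nu\log\nu-\nu\log(1+x_t)-2\pi i\nu .$$
We may insert the last term because $e^{-2\pi iN}=1$. Differentiating,
$$\operatorname{Im}g'=\frac\lambda\nu+\arctan\frac\delta\nu-2\pi,\qquad\operatorname{Re}g'=\frac12\log\Big(1+\frac{\delta^2}{\nu^2}\Big)-\log(1+x_t).$$

Let $\nu_0$ be the unique zero of $\operatorname{Im}g'$, so that $\nu_0\ge\lambda/(2\pi)$. Define $x_t$ by $1+x_t=|1+i\delta/\nu_0|$. Then $g'(\nu_0)=0$, and $\operatorname{Re}g''<0$ everywhere. Also,
$$\operatorname{Re}g(\nu_0)=-\delta\arctan(\delta/\nu_0)\ge-2\pi\delta^2/\lambda\ge-18\pi .$$

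By strict concavity of $\operatorname{Re}g$, the terms with $|\nu-\nu_0|>\nu_0/2$ have total modulus exponentially smaller than $e^{\kappa\operatorname{Re}g(\nu_0)}$.

For the remaining terms, write $N=\kappa\nu_0+\sqrt\kappa\,\xi$. After division by $e^{\kappa g(\nu_0)}$, they are dominated by a Gaussian in $\xi$. Their normalized Riemann sum therefore converges to
$$\int_{\mathbb R}e^{g''(\nu_0)\xi^2/2}\,d\xi=\sqrt{2\pi/(-g''(\nu_0))}\ne0 .$$
So the modulus of the factor is asymptotic to a positive constant times $\kappa^{-1/2}e^{\kappa\operatorname{Re}g(\nu_0)}$. Since $18\pi<57$, the claim follows. □

From now on, $\kappa$ is large and at most $\log B$. All $x_t$ are then bounded below by a positive constant depending on $T$, and $x_t=O(\log B)$. Applying (6) with one exponent equal to $\pm1/2$ and the others zero gives
$$\int_{y\notin[1/B,B]^J}\Psi(y)\prod_t\frac{dy_t}{y_t}=O(B^{-1/2}).\tag7$$

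#### A.4.2 REALIZING THE CHAIN WITH PARTICLES

In generation 1, each particle draws a *seed* $(\kappa,b_1,\dots,b_J)$ and an independent score $S\sim\mathrm{Exp}(1)$. Its potential is $e^{-RS}$. Seeds are inherited, and the $b_t$ lie in $[B^{-2},B]$. Generation $t+1$ performs round $t$.

Put $H=B^{1/4}$. An *active* particle takes one of three types:

| Type | Probability | Potential in round $t<J$ | Potential in round $J$ |
|---|---|---|---|
| founder | $1/H$ | $1$ | $1$ |
| stop | $x_t/H$ | $R$ | $R$ |
| memory | the remainder | $b_{t+1}$ | $1/R$ |

In round 1, a particle is active with probability $\min(1,Hb_1)$. In later rounds, children of memory particles are active and children of stop particles are stop particles. All other particles are *idle*, with potential $1/R$. Call a run *successful* if it returns a founder.

We analyze the limit $R\to\infty$. Since $P\le B$ and the seeds lie in a compact set, some finite $R$ changes every probability below by at most $1/B$.

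In the limit, all particles inherit one seed, which has its prior law. A stop particle in any round prevents success. Idle particles have offspring only if all particles are idle.

**Lemma A.6.** *Given the seed, the success probability is $\Psi(Pb)+O(B^{-1/16})$, uniformly in the seed and in $B^{1/2}\le P\le B$.*

*Proof.* Suppose no stop particle has appeared, and each particle of round $t$ is active with conditional probability $AH/P$. Let $\widehat\Psi_t(A)$ be the resulting success probability. Let $\Psi_t(A)$ be its ideal counterpart with $y=Pb$, and put $\Psi_{J+1}\equiv1$. Both $\Psi_t(A)$ and $\widehat\Psi_t(A)$ are at most $e^{-x_tA}$, and both vanish at $A=0$.

We have
$$\Psi_t(A)=\sum_{N\ge1}e^{-(1+x_t)A}\frac{A^N}{N!}\,\Psi_{t+1}(Pb_{t+1}A/N).$$
The derivatives of these coefficients in $\log A$ have total modulus at most $(2+x_t)Ae^{-x_tA}\le1+2/x_t$. By induction, every $\Psi_t$ is $O(1)$-Lipschitz in $\log A$.

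We show by backward induction that $\widehat\Psi_t-\Psi_t=O(B^{-1/16})$ on $[0,P/H]$. Let $N,Z,K$ count the founder, stop and memory particles. If $t<J$, $Z=0$ and $N+K>0$, the next parameter is
$$\widehat A=\frac PH\cdot\frac{b_{t+1}K}{N+b_{t+1}K}=\Big(\frac1{A'}+\frac HP\Big)^{-1},\qquad A'=\frac{Pb_{t+1}K}{HN}.$$

Recall that $P/H\ge B^{1/4}$. If $0<A'\le B^{1/8}$, then $|\log(A'/\widehat A)|\le B^{-1/8}$. If $A'>B^{1/8}$, including the case $N=0$, then $\Psi_{t+1}$ is exponentially small at both $A'$ and $\widehat A$. The induction hypothesis therefore gives
$$\widehat\Psi_t(A)=\mathbb E\big[\mathbf 1\{Z=0,N\ge1\}\Psi_{t+1}(A')\big]+O(B^{-1/16}).$$
For $t=J$, this holds without error. We compare the expectation with $\Psi_t(A)$ in three ranges.

- If $A\le B^{-1/8}$, both are at most $A$.
- If $A\ge B^{1/8}$, both are at most $e^{-x_tA}$.
- In between, $K$ is binomial with mean $HA(1-(1+x_t)/H)$. Hence
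$$\mathbb E\Big|\frac K{HA}-1\Big|\le(HA)^{-1/2}+\frac{1+x_t}H=O(B^{-1/16}).$$
Since $\Psi_{t+1}$ is bounded and Lipschitz in the logarithm, we may replace $K$ by $HA$ at this cost.

In the third range, it remains to replace $(N,Z)$ by independent Poisson variables. The total variation distance between $\mathrm{Bin}(P,p)$ and $\mathrm{Poisson}(Pp)$ is at most $Pp^2$ (Le Cam, 1960). Apply this to $N+Z$, whose conditional split into $N$ and $Z$ is the same binomial in both models. The cost is $(1+x_t)^2A^2/P=O(B^{-1/16})$.

Finally, the initial parameter is $\min(P/H,Pb_1)$. If it differs from $Pb_1$, both success probabilities are exponentially small. □

#### A.4.3 INTERPOLATING ARBITRARY GAINS

Put $\kappa_0=L/(228J)$. Draw $\kappa$ uniformly from $[\kappa_0,2\kappa_0]$. Independently, draw each $\log b_t$ uniformly from $[-2\log B,\log B]$.

Lemma A.5 gives $|D(\kappa)|\ge e^{-L/2}$. The total frequency $\omega=\kappa\sum_{\ell\le J}\ell^2$ is uniform on $[W,2W]$, where
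$$W=\kappa_0\sum_{\ell\le J}\ell^2\ge LJ^2/684 .$$
For $1\le P\le B$, the range of $Pb$ contains $[1/B,B]^J$. So (6) and (7) give
$$\mathbb E\Big[\Psi(Pb)\prod_tb_t^{s_t}\,\Big|\,\kappa\Big]=(3\log B)^{-J}P^{-i\omega}\big(D(\kappa)+O(B^{-1/2})\big).\tag8$$

Let $u_1,\dots,u_d$ be the multiples of $\pi/W$ in $[\frac12\log B,\log B]$. For $a\in[-1,1]^d$, define
$$m_a(\kappa,b)=2\varepsilon(3\log B)^J\operatorname{Re}\Big[D(\kappa)^{-1}\prod_tb_t^{s_t}\sum_ja_je^{i\omega u_j}\Big].$$
We have $d=O(\log^2B)$, so $|m_a|\le2\sqrt\varepsilon\,d\,(3\log B)^J\le1$ eventually. This uses $\log\log B=o(L)$.

Let the last kernel give each founder a utility $\pm1$ with mean $m_a$. All other particles receive utility 0. These populations depend continuously on $a$.

Since $L=o(\log B)$, every fixed negative power of $B$ is $o(\varepsilon)$. Lemma A.6 and (8) therefore yield, uniformly in $a$ and in $B^{1/2}\le P\le B$,
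$$V_a(P)=2\varepsilon\sum_ja_j\,\mathbb E\cos\big(\omega(u_j-\log P)\big)+o(\varepsilon).$$
Also $|V_a(1)|\le1/H=o(\varepsilon)$.

The function $\mathbb E\cos(\omega u)=(\sin2Wu-\sin Wu)/(Wu)$ equals 1 at 0 and vanishes at all other multiples of $\pi/W$. Rounding $e^{u_j}$ up to an integer $P_j\le B$ costs $O(\varepsilon dWB^{-1/2})$. Thus
$$\Delta_a(P_j)=2\varepsilon a_j+o(\varepsilon).$$
Lemma A.1 applies, and
$$d\ge\frac{W\log B}{2\pi}-1\ge\frac{T^2L\log B}{20000}$$
eventually, because $J\ge T/2$. □

### A.5 DEEP SAMPLERS: PROOF OF PROPOSITION 4

It suffices to build a sampler whose returned state determines an estimate $\widehat P\in\{1,\dots,B\}$ that equals $P$ with probability at least $0.9$, for each $P\le B$.

Given such a sampler, take $a_1=0$ and $(a_2,\dots,a_B)\in[-1,1]^{B-1}$. Attach a utility $\pm1$ with mean $a_{\widehat P}$. Then $|\Delta_a(P)-a_P|\le0.3$, so Lemma A.1 gives $d_T\ge B-1$.

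**Part 1.** In every generation, each particle draws a fresh $\mathrm{Exp}(1)$ score $S$ and has potential $e^{-RS}$. Its state records the sum of the scores along its path.

As $R\to\infty$, the returned sum converges in law to $\Gamma_T/P$, where $\Gamma_T\sim\mathrm{Gamma}(T,1)$. By Chebyshev's inequality, $|\Gamma_T/T-1|\le1/(3B)$ with probability at least $0.91$. On that event, $T$ divided by the sum is within $0.4$ of $P$. Round it to get $\widehat P$, and take $R$ large.

**Part 2.** Divide the generations into blocks. In the first generation of a block, each particle appends a fresh fair bit to its state and has potential $1+\rho\cdot\text{bit}$. The remaining generations copy states and have potential 1.

In each neutral step, two distinct lineages merge with probability $1/P\ge1/B$. As the block length grows, the whole population therefore inherits a single bit with probability tending to one. In the limit, the bits from different blocks are independent, with mean
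$$q_P=\mathbb E\frac{(1+\rho)\bar b_P}{1+\rho\bar b_P},$$
where $\bar b_P$ is the average of $P$ fair bits.

The function inside the expectation is strictly concave. Also, $\bar b_{P+1}$ is the average of its $P+1$ leave-one-out means. Jensen's inequality gives $q_{P+1}>q_P$.

With enough blocks, each long enough, the frequency of ones in the returned state identifies $P$ with probability at least $0.9$. Further neutral generations handle every larger $T$. Finally,
$$\mathrm{ESS}=\frac{(\sum_iw_i)^2}{\sum_iw_i^2}\ge\frac{\sum_iw_i}{\max_iw_i}\ge\frac P{1+\rho}.\qquad\square$$

### A.6 RELATION TO ESTABLISHED RESULTS

Lemma A.1 is the antipodal argument for continuous widths of DeVore et al. (1989). Lemma A.2 combines the Blaschke-product method of Fisher & Micchelli (1980) with Zolotarev's estimate. Expanding a Laplace-type transform in oscillations on a logarithmic scale goes back at least to McWhirter & Pike (1978). Theorem 1 applies these classical tools. Shifting a phase by $2\pi N$ before locating its stationary point is standard in the theory of exponential sums.

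The main new ingredients are the ratio representation of Appendix A.3 and the particle construction of Appendix A.4. We know of no earlier model-free analytic continuation in the particle count, or of an earlier determination of the dimension of particle scaling curves.

## B SCOPE AND LIMITATIONS

Our gains are measured against budget one. For averaging, this is a single noisy draw rather than the posterior-mean plug-in of the source paper's Proposition 3.4, and the value is one-step gradient error. Our particle results concern finite $P$, whereas its Proposition 3.5 concerns exact reweighting.

The examples are worst-case abstract populations, and trained models may have much simpler curves. The upper bounds concern exact summaries and do not give the cost of estimating them. Systematic and ESS-triggered resampling are not covered.

The order $T^2$ is established only for fixed $T$ in regime (R), and its two constants are far apart. We do not determine the dependence on $T$ at fixed $\varepsilon$.

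## C RELATED WORK

**Best-of-$N$ curves.** Misra et al. (2026) construct curves with arbitrarily many significant turning points, placed at geometrically separated score scales. Sarkar & Baichoo (2026) determine, up to logarithmic factors, the sampling cost of certifying a whole curve. Their label lower bounds use order $\log B$ separated scales, an idea they credit to Fitas. These works anticipate the factor $\log B$ for selection at fixed accuracy. Theorem 1 adds the dependence on accuracy and the leading constant, and applies to arbitrary continuous summaries. Singh & Singh (2026) study what one particular summary, a fixed-depth success-count distribution, identifies about pass@$k$.

**Particle counts.** Golowich et al. (2026) and Zhu et al. (2026) give lower bounds on the number of particles needed to approach a target law as depth grows. Theorems 2 and 3 concern the shape of the entire finite-$P$ curve, including budgets at which the sampler is far from its target.
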